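# A SMALLNESS CONDITION IS NECESSARY FOR THE CONVERGENCE OF OUTPUT LEAST SQUARES WITH INTEGRAL REGULARIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for the identification of a diffusion coefficient need no smallness condition when the misfit is measured in the energy norm. We show that the opposite is true for output least squares with $L^2$ data. We work in dimension $d\ge2$, with a measurable coefficient strictly between prescribed bounds, and with a class of convex integral regularizers containing the squared $L^2$ distance and the entropy. Under the usual parameter choices, approximate minimizers have a unique limit in the sense of Young measures. This limit is the true coefficient if and only if a weighted source condition and an explicit pointwise smallness condition both hold. Under the classical source condition, with $C^1$ state and adjoint state, strict smallness gives the Bregman rate $O(\delta)$. For smooth domains and coefficients and the quadratic regularizer, convergence fails for an open dense set of sources and a priori estimates. For smooth states with almost everywhere nonzero gradient, a total variation term of small weight $\rho$ restores convergence if $\rho\gg\kappa^{3/2}$, where $\kappa$ is the regularization parameter. Generically, it does not if $\rho\ll\kappa^{3/2}$.

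**Keywords.** Bregman distance; Homogenization; Output least-squares; Parameter identification; Smallness condition.

## 1. Introduction

The parameters in a partial differential equation can seldom be measured directly, and must be inferred from observations of its solution. This inference is unstable, so it is usually posed as a regularized optimization problem. One then asks whether the regularized solutions approach the true parameter as the noise disappears, and how fast.

The standard model is the boundary value problem
$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$
We write $u(a)\in V:=H^1_0(\Omega)$ for its solution. The task is to recover a coefficient $\bar a$, subject to bounds $0<c_1\le\bar a\le c_2$, from a measurement $z$ of $\bar u:=u(\bar a)$.

Given a regularizer $R$ and a data space $Z$, usually $L^2(\Omega)$, the output least-squares (OLS) method minimizes
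$$\widehat J_\kappa(a):=\tfrac12\|u(a)-z\|_Z^2+\kappa R(a). \tag{1.2}$$
The energy least-squares (ELS) method [8, 15] uses instead the convex misfit $\frac12\int_\Omega a|\nabla(u(a)-z)|^2$, which requires $z\in V$.

We first review what is known about rates. The starting point is the following result of Engl, Kunisch, and Neubauer.

**Theorem 1.1.** [6] *Let $F:D(F)\subset X\to Y$ be a continuous, weakly closed map between Hilbert spaces, with convex domain. Let $\bar x$ be a solution of $F(x)=y_0$ closest to $\hat x$, and let $\|y_\delta-y_0\|\le\delta$. Assume the following:*

- $(\mathbb A_1)$: *$F$ is Fréchet differentiable.*
- $(\mathbb A_2)$: *$\|F'(x)-F'(\bar x)\|\le L\|x-\bar x\|$ on $D(F)$.*
- $(\mathbb A_3)$: *$\bar x-\hat x=F'(\bar x)^*w$ for some $w\in Y$.*
- $(\mathbb A_4)$: *$L\|w\|<1$.*

*Then, for $\kappa\sim\delta$, the minimizers of $\|F(x)-y_\delta\|^2+\kappa\|x-\hat x\|^2$ lie within $O(\sqrt\delta)$ of $\bar x$.*

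Resmerita and Scherzer [22] extended this theorem to convex regularizers and Bregman distances. Much effort has gone into removing the smallness condition $(\mathbb A_4)$. Engl and Zou [7] did so for a parabolic problem by modifying the source condition $(\mathbb A_3)$. Hào and Quyen [10] did so for (1.1) by using ELS with the $L^2$ regularizer. Hào, Khan, and Reich [9] proved the rate $O(\delta)$ without smallness for abstract variational problems and convex regularizers. Their result covers OLS only for $Z=V$; see [9, Remark 3.1].

For $L^2$ data, Jin and Zhou [14] obtained error bounds without a source condition for the $H^1$ regularizer, building on the stability estimates of [2]. Deckelnick and Hinze [4] treated the $L^2$ regularizer for matrix coefficients under a projected source condition. For scalar coefficients, it has been known since Murat [18] that such problems may have no minimizer. Approximate minimizers always exist, however, and they are what an accurate global solver computes.

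These works leave open whether OLS really needs a smallness condition. We prove that, for integral regularizers, it needs one in order to converge at all, and we find its exact form. For $R(a)=\frac12\|a-a_0\|_{L^2}^2$, $d\ge2$, and $\bar a$ strictly between the bounds, OLS converges if and only if
$$\bar a-a_0=\nabla\bar u\cdot\nabla p\qquad\text{and}\qquad|\nabla\bar u|\,|\nabla p|-\nabla\bar u\cdot\nabla p\le c_1 \tag{1.3}$$
for some generalized gradient $\nabla p$ in a weighted Sobolev space (Theorem 3.1). These relations are counterparts of $(\mathbb A_3)$ and $(\mathbb A_4)$.

The criterion is restrictive. Take $\bar a=f=1$ and a constant $a_0$. On a ball, OLS converges exactly when $a_0\le1+c_1/2$. On any other ellipsoid, it converges only when $a_0=1$. ELS converges in all these cases.

We also identify the limit when the criterion fails (Theorem 2.1), derive a rate (Theorem 3.2), and show that failure is generic (Theorem 3.3 and Corollary 3.1). Theorem 4.1 finds the scale at which an added total variation term prevents it.

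Our tools come from optimal design. Relaxation by laminates for a single state equation is due to Raitums [21] and to Murat and Tartar [19]. The inequality in (1.3) is a Weierstrass condition of the type found by Lurie [17]. Kohn and Vogelius [16] used relaxation in impedance tomography. In optimal design, the multiplier is an adjoint state supplied by the cost functional. Here the state is prescribed, and the existence of a multiplier is itself the source condition. Obstructions to solving the transport equation in (1.3) were studied in a statistical setting by Nickl and Paternain [20].

## 2. Optimization Formulations and Their Relaxation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $f\in V^*$. Set
$$A:=\{a\in L^\infty(\Omega)\mid c_1\le a\le c_2\},\qquad R(a):=\int_\Omega\Phi(x,a(x))\,dx.$$
We make the following assumptions throughout:

- $(\mathbb C_1)$: $Z$ is a Hilbert space with continuous embeddings $V\subset Z\subset L^2(\Omega)$, the first of which is compact.
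- $(\mathbb C_2)$: $\Phi$ is measurable in $x$ and $C^3$ in $t\in[c_1,c_2]$, with $t$-derivatives of orders $0$ to $3$ uniformly bounded. Moreover, $\inf\Phi_{tt}>0$ and $(t\Phi)_{ttt}>0$.
- $(\mathbb C_3)$: $c_1<\operatorname{ess\,inf}\bar a$ and $\operatorname{ess\,sup}\bar a<c_2$.

For example, $(\mathbb C_1)$ holds for $Z=H^s(\Omega)$ with $0\le s<1$. Condition $(\mathbb C_2)$ holds for $\frac12(t-a_0)^2$ with $a_0$ bounded, and for $t\log t$, $-\log t$, and $t^r$ with $r>1$. These regularizers lack the compactness that [9] assumes for the existence of minimizers, but the rate estimate in [9] does not use it.

Suppressing $x$, we put
$$g:=\nabla\bar u,\qquad\xi:=\Phi_t(\bar a),\qquad D(t):=\Phi(t)-\Phi(\bar a)-\xi(t-\bar a),\qquad\Gamma:=\frac{c_1D(c_1)}{(\bar a-c_1)^2}.$$
The Bregman distance is $D_R(a,\bar a)=\int_\Omega D(a)$, which is comparable to $\|a-\bar a\|_{L^2}^2$. The function $\Gamma$ lies between two positive constants, and $\Gamma=c_1/2$ for the quadratic regularizer.

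The function $tD(t)$ has a double zero at $\bar a$ and a positive third derivative. By Taylor's formula, $tD(t)/(t-\bar a)^2$ is therefore increasing, and so
$$D(t)\ge\Gamma\,(t-\bar a)^2/t\quad\text{on }[c_1,c_2]. \tag{2.1}$$

Let $\|z-\bar u\|_Z\le\delta$, $\kappa>0$, and $\eta\ge0$. We call $a\in A$ a *regularized solution* if $\widehat J_\kappa(a)\le\inf_A\widehat J_\kappa+\eta$. An *OLS sequence* is a sequence of regularized solutions with
$$\kappa_j\to0,\qquad(\delta_j^2+\eta_j)/\kappa_j\to0.$$

We now introduce a relaxed problem. A measurable family $\pi=(\pi_x)_{x\in\Omega}$ of probability measures in $(t,E)\in[c_1,c_2]\times\mathbb R^d$, with integrable second moments, is *admissible* if
$$\int E\,d\pi_x=g(x),\qquad\int tE\cdot(E-g(x))\,d\pi_x\le0\quad\text{a.e.}, \tag{2.2}$$
and if its flux $\sigma(x):=\int tE\,d\pi_x$ satisfies $-\nabla\cdot\sigma=f$. The relaxed problem is the linear program
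$$r:=\inf\{\mathcal R(\pi)\mid\pi\text{ admissible}\},\qquad\mathcal R(\pi):=\int_\Omega\int\Phi(x,t)\,d\pi_x\,dx. \tag{2.3}$$
We denote the unit mass at a point by square brackets. The family $\bar\pi:=[(\bar a,g)]$ is admissible, so $r\le R(\bar a)$.

For $c_1<\beta\le\alpha$, define
$$b:=\frac{\beta(\alpha-c_1)}{\beta-c_1},\qquad\theta:=\frac{b-\alpha}{b-c_1},\qquad\nu_{\alpha,\beta}:=\theta[c_1]+(1-\theta)[b], \tag{2.4}$$
and let $\nu_{c_1,c_1}:=[c_1]$. This measure has arithmetic mean $\alpha$ and harmonic mean $\beta$.

Suppose that $b\le c_2$, and let $n$ be a unit vector. The *laminate* with parameters $(\alpha,\beta,n)$ is the image of $\nu_{\alpha,\beta}$ under
$$t\mapsto\big(t,\ g+(\beta/t-1)(g\cdot n)n\big). \tag{2.5}$$
Direct calculation shows that it satisfies (2.2), and that its flux is $Mg$, where
$$M:=\alpha\,\mathrm{Id}-(\alpha-\beta)\,n\otimes n. \tag{2.6}$$

**Lemma 2.1.** *Let $\pi$ be admissible. There is an admissible family of laminates $\pi^\sharp$ with the same flux such that $\int\Phi\,d\pi^\sharp_x\le\int\Phi\,d\pi_x$ a.e., with equality only where $\pi_x=\pi_x^\sharp$. Each $\pi^\sharp_x$ has either one atom or two atoms with different $E$-components.*

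*Proof.* We argue at a fixed $x$. All choices are explicit, and hence measurable. Let $\nu$ be the $t$-marginal of $\pi$, with arithmetic mean $\alpha$ and harmonic mean $\beta_0$. Put $v:=\alpha g-\sigma$.

If $v=0$, take $\pi^\sharp=[(\alpha,g)]$ and apply Jensen's inequality. Equality forces $\nu=[\alpha]$, and then (2.2) forces $E=g$.

Let $v\ne0$. Then $\nu$ is not a point mass, so $c_1<\beta_0<\alpha$. The functions $1/t$ and $1-\beta_0/t$ are orthogonal in $L^2(t\,d\pi)$, with squared norms $1/\beta_0$ and $\alpha-\beta_0$. By (2.2) and Bessel's inequality,
$$\sigma\cdot g\ge\int t|E|^2\,d\pi\ge\beta_0|g|^2+\frac{|\sigma-\beta_0g|^2}{\alpha-\beta_0}. \tag{2.7}$$
The inequality between the outer terms is equivalent to $|v|^2\le(\alpha-\beta_0)\,g\cdot v$. We may therefore set
$$n:=v/|v|,\qquad\beta:=\alpha-|v|^2/(g\cdot v)\in[\beta_0,\alpha).$$
Then $g\cdot n>0$ and $Mg=\sigma$.

Let $\nu'$ be the convex combination of $\nu$ and $[\alpha]$ with harmonic mean $\beta$. We have $\int\Phi\,d\nu'\le\int\Phi\,d\nu$, with equality only if $\beta=\beta_0$. Also,
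$$b=\frac{\int(t-c_1)\,d\nu'}{\int(t-c_1)t^{-1}\,d\nu'}\le c_2.$$
Thus the laminate $\pi^\sharp$ with parameters $(\alpha,\beta,n)$ is defined. Its two atoms have different $E$-components, because $g\cdot n>0$.

Let $q$ be the polynomial of degree at most two that interpolates $t\Phi(t)$ at the nodes $c_1,b,b$. By $(\mathbb C_2)$, the difference $t\Phi(t)-q(t)$ is a positive multiple of $(t-c_1)(t-b)^2$. Since $q(t)/t$ is a combination of $1/t$, $1$, and $t$, we obtain
$$\int\Phi\,d\nu'\ge\int\frac{q(t)}t\,d\nu'=\int\frac{q(t)}t\,d\nu_{\alpha,\beta}=\int\Phi\,d\nu_{\alpha,\beta},$$
with equality only if $\nu'=\nu_{\alpha,\beta}$.

If equality holds throughout, then $\nu=\nu_{\alpha,\beta}$ and (2.7) is an equality. Hence $E$ equals its projection onto the two orthogonal functions. This projection is the second component of (2.5), so $\pi=\pi^\sharp$. □

We recall the lamination theorem of Murat and Tartar; see [1, Chapter 1]. Divide $\Omega$ into finitely many pieces by a cubic grid, and let $(\theta,b,n)$ be constant on each piece. Let $a_k$ take the values $c_1$ and $b$, in proportions $\theta$ and $1-\theta$, in layers with normal $n$ and period $1/k$. Then $u(a_k)$ converges weakly in $V$ to the solution of (1.1) with the matrix coefficient (2.6).

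**Theorem 2.1.** *Problem (2.3) has a unique solution $\pi^*$, and it is a family of laminates. Every regularized solution satisfies*
$$\tfrac12\|u(a)-z\|_Z^2+\kappa R(a)\le\tfrac12\delta^2+\eta+\kappa r. \tag{2.8}$$
*For every OLS sequence, $(a_j,\nabla u(a_j))$ generates the Young measure $\pi^*$.*

*Proof.* Let $\pi$ be admissible. The matrix field $M$ of $\pi^\sharp$ satisfies $-\nabla\cdot(M\nabla\bar u)=f$. Approximate its parameters $(\theta,b,n)$ almost everywhere by piecewise constant ones. The corresponding solutions converge to $\bar u$ in $V$, and the costs converge to $\mathcal R(\pi^\sharp)$.

The lamination theorem, $(\mathbb C_1)$, and a diagonal argument now give $b_k\in A$ such that
$$u(b_k)\to\bar u\ \text{ in }Z,\qquad R(b_k)\to\mathcal R(\pi^\sharp)\le\mathcal R(\pi).$$
Comparison with $b_k$ proves (2.8).

Let $(a_j)$ be an OLS sequence, and put $u_j=u(a_j)$. By (2.8) and the energy bound, $u_j\rightharpoonup\bar u$ in $V$ and $\limsup R(a_j)\le r$. A subsequence of $(a_j,\nabla u_j)$ generates a Young measure $\pi$. Its mean gradient is $g$, its flux is the weak limit of $a_j\nabla u_j$, and $\mathcal R(\pi)\le r$.

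For $0\le\varphi\in C_c^\infty(\Omega)$, testing the equation for $u_j$ with $\varphi(u_j-\bar u)$ gives
$$\int_\Omega\varphi\,a_j\nabla u_j\cdot(\nabla u_j-g)\to0.$$
Lower semicontinuity for the nonnegative integrand $\varphi t|E|^2$ yields the inequality in (2.2). Thus $\pi$ solves (2.3).

By Lemma 2.1, every solution satisfies $\pi=\pi^\sharp$. The average of two solutions is again a solution. At almost every $x$, both are therefore supported on one point, or on the same two points with different $E$-components. Since both have mean gradient $g(x)$, they coincide. Uniqueness gives convergence of the whole sequence. □

## 3. Necessity of the Smallness Condition

Let $W$ be the set of measurable vector fields $P$ such that
$$\int_\Omega|g|\,|P-\nabla p_k|\to0\quad\text{for some }p_k\in C_c^\infty(\Omega).$$
It contains $\nabla p$ for every $p\in V$. The following is our main result.

**Theorem 3.1.** *Under $(\mathbb C_1)$–$(\mathbb C_3)$, the following statements are equivalent:*

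(a) *Every OLS sequence converges to $\bar a$ in $L^2(\Omega)$.*

(b) *Some OLS sequence converges weakly to $\bar a$.*

(c) *There is $P\in W$ such that, almost everywhere,*
$$g\cdot P=\xi\qquad\text{and}\qquad|g|\,|P|-g\cdot P\le2\Gamma. \tag{3.1}$$

*If they fail, then $\gamma:=R(\bar a)-r>0$, and for every $\kappa>0$, every regularized solution satisfies*
$$\int_\Omega\xi(\bar a-a)\ge\gamma-\frac{\delta^2/2+\eta}{\kappa}. \tag{3.2}$$

*Proof.* Inequality (3.2) follows from (2.8) and the convexity of $R$. Hence (b) fails if $\gamma>0$. If $\gamma=0$, then $\pi^*=\bar\pi$ by uniqueness, and Theorem 2.1 gives (a). It remains to show that (c) is equivalent to $\gamma=0$.

*Sufficiency of* (c). Let $(\alpha,\beta,n)$ be the parameters of $\pi^*$. The field $Mg-\bar ag$ is divergence free and bounded by a multiple of $|g|$. It is therefore orthogonal to $P\in W$, that is,
$$\int_\Omega\xi(\alpha-\bar a)=\int_\Omega(\alpha-\beta)(g\cdot n)(P\cdot n).$$
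For any unit vector $n$, we have $(g\cdot n)(P\cdot n)\ge\frac12(g\cdot P-|g||P|)\ge-\Gamma$. On the other hand, (2.1) gives
$$\int D\,d\nu_{\alpha,\beta}\ge\Gamma\Big(\alpha-2\bar a+\frac{\bar a^2}\beta\Big)=\Gamma\Big(\alpha-\beta+\frac{(\beta-\bar a)^2}{\beta}\Big)\ge\Gamma(\alpha-\beta).$$
Consequently,
$$r-R(\bar a)=\int_\Omega\Big(\xi(\alpha-\bar a)+\int D\,d\nu_{\alpha,\beta}\Big)\ge0.$$

*Necessity of* (c). Assume that $\gamma=0$. Write $g=|g|\hat g$ with a measurable unit field $\hat g$, and decompose vector fields as $\zeta=\zeta_\parallel\hat g+\zeta_\perp$ with $\zeta_\perp\perp\hat g$. Let
$$N:=\{\zeta\in L^\infty(\Omega;\mathbb R^d)\mid\nabla\cdot(|g|\zeta)=0\}.$$
Suppose that $\zeta\in N$ has a representation
$$\zeta=\alpha'\hat g-\Delta\,(\hat g\cdot n)n, \tag{3.3}$$
where $\alpha'$ and $\Delta\ge0$ are bounded and $|n|=1$.

For small $\varepsilon>0$, condition $(\mathbb C_3)$ allows us to form the laminates with $\alpha=\bar a+\varepsilon\alpha'$, $\beta=\alpha-\varepsilon\Delta$, and normal $n$. Their flux is $\bar ag+\varepsilon|g|\zeta$, so the family is admissible. By (2.4), uniformly in $x$,
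$$b=\bar a+O(\varepsilon),\qquad\theta=\frac{\varepsilon c_1\Delta}{(\bar a-c_1)^2}+O(\varepsilon^2).$$
It follows that
$$\int\Phi\,d\nu_{\alpha,\beta}=\Phi(\bar a)+\varepsilon\xi\alpha'+\theta D(c_1)+(1-\theta)D(b)=\Phi(\bar a)+\varepsilon(\xi\alpha'+\Gamma\Delta)+O(\varepsilon^2).$$
Since $\gamma=0$, we conclude that
$$\int_\Omega(\xi\alpha'+\Gamma\Delta)\ge0. \tag{3.4}$$

First take $\zeta=0$ and $n=\hat g$, and let $\alpha'=\Delta$ be the indicator of any measurable set. This gives $\xi+\Gamma\ge0$ a.e.

Next, let $\zeta\in N$ be arbitrary, and let $\lambda$ be a measurable function between two positive constants. Then (3.3) holds with $n$ parallel to $\lambda|\zeta_\perp|\hat g-\zeta_\perp$ (arbitrary where $\zeta_\perp=0$) and
$$\Delta=(\lambda+\lambda^{-1})|\zeta_\perp|,\qquad\alpha'=\zeta_\parallel+\lambda|\zeta_\perp|.$$
The integrand in (3.4) becomes $\xi\zeta_\parallel+\big((\xi+\Gamma)\lambda+\Gamma/\lambda\big)|\zeta_\perp|$. Choosing $\lambda^2=\Gamma/(\xi+\Gamma+s)$ and letting $s\downarrow0$, we obtain
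$$\int_\Omega\Big(\xi\zeta_\parallel+2\sqrt{\Gamma(\Gamma+\xi)}\,|\zeta_\perp|\Big)\ge0\quad\text{for all }\zeta\in N. \tag{3.5}$$

The left side of (3.5) is a continuous sublinear functional on $L^1(\Omega;\mathbb R^d)$. By the Hahn–Banach theorem, it dominates a linear functional that vanishes on $N$. This functional is represented by a field $Q\in L^\infty$ with
$$Q_\parallel=\xi,\qquad|Q_\perp|\le2\sqrt{\Gamma(\Gamma+\xi)}.$$
In particular, $|Q|\le2\Gamma+\xi$.

Finally, $N$ is the annihilator in $L^\infty=(L^1)^*$ of the subspace $\{|g|\nabla p\mid p\in C_c^\infty(\Omega)\}$. Since $Q$ annihilates $N$, it lies in the $L^1$-closure of this subspace. Hence $Q=|g|P$ for some $P\in W$, and this $P$ satisfies (3.1). □

**Remark 3.1.** Suppose that (c) fails. By (3.2), no choice of $\kappa$ gives convergence, even for exact data, as long as $\eta\le\gamma\kappa/2$.

Suppose also that $\bar a$ is $R$-minimizing, that is, it minimizes $R$ subject to $u(a)=\bar u$. Then $\pi^*$ has two atoms on a set of positive measure, since otherwise it would define a solution with smaller $R$. Thus OLS sequences have no strongly convergent subsequence, and they approach the artificial bound $c_1$ on a fixed fraction of the domain.

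In contrast, ELS converges to an $R$-minimizing $\bar a$ when $\delta$ bounds the noise in $V$, $\kappa\to0$, and $\delta^2/\kappa\to0$. Comparison with $\bar a$ gives $u(a_j)\to\bar u$ in $V$ and $\limsup R(a_j)\le R(\bar a)$. Weak limits therefore solve $u(a)=\bar u$, and uniform convexity gives $a_j\to\bar a$ in $L^2$.

We turn to rates. The classical source condition $\xi=Du(\bar a)^*w$, with $w\in Z$, means that
$$\xi=g\cdot\nabla p,\quad\text{where }p\in V\text{ and }\int_\Omega\bar a\nabla p\cdot\nabla v=-\langle w,v\rangle_Z\ \text{ for all }v\in V. \tag{3.6}$$

**Theorem 3.2.** *Assume (3.6) with $\bar u,p\in C^1(\overline\Omega)$, and set*
$$\Theta:=\operatorname*{ess\,sup}_\Omega\frac{|g||\nabla p|-g\cdot\nabla p}{2\Gamma}.$$

(i) *If $\Theta<1$, $\kappa\sim\delta$, and $\eta=O(\delta^2)$, then regularized solutions satisfy*
$$D_R(a,\bar a)=O(\delta),\qquad\|u(a)-z\|_Z=O(\delta).$$

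(ii) *If $\Theta\le1$, then every OLS sequence converges to $\bar a$ in $L^2(\Omega)$.*

(iii) *If $\Theta>1$ and $f\in L^2(\Omega)$ has a positive lower bound, then no OLS sequence converges weakly to $\bar a$.*

*Proof.* (i) Fix $\vartheta\in(\Theta,1)$. For $\mu=(|\nabla p|+\varepsilon)/(|g|+\varepsilon)$, we have
$$\frac{|\nabla p-\mu g|^2}{4\mu}\le\frac{|g||\nabla p|-g\cdot\nabla p}2+\frac\varepsilon4(|g|+|\nabla p|).$$
Taking $\varepsilon$ small and approximating uniformly, we obtain a positive Lipschitz function $\mu$ with $|\nabla p-\mu g|^2\le4\vartheta\mu\Gamma$.

For $a\in A$, put $h=a-\bar a$ and $e=u(a)-\bar u$. The field $\tau=a\nabla e+hg$ is divergence free and bounded in $L^2$, uniformly in $a$. Testing it with $p$ and with $\mu e$ gives
$$\int_\Omega\xi h=\langle w,e\rangle_Z-\int_\Omega h\nabla e\cdot\nabla p,\qquad0=\int_\Omega\mu\,\tau\cdot\nabla e+\int_\Omega e\,\tau\cdot\nabla\mu.$$
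We add these identities, complete the square, and use (2.1):
$$\int_\Omega\xi h\ge\int_\Omega\big(\mu a|\nabla e|^2+h\nabla e\cdot(\mu g-\nabla p)\big)-C\|e\|_Z\ge-\vartheta\int_\Omega\frac{\Gamma h^2}a-C\|e\|_Z\ge-\vartheta D_R(a,\bar a)-C\|e\|_Z.$$
Thus $R(a)-R(\bar a)\ge(1-\vartheta)D_R(a,\bar a)-C\|e\|_Z$, which is a variational source condition in the sense of [12]. Comparison with $\bar a$ yields
$$\tfrac12\|u(a)-z\|_Z^2+\kappa(1-\vartheta)D_R(a,\bar a)\le\tfrac12\delta^2+\eta+C\kappa\big(\|u(a)-z\|_Z+\delta\big).$$
Both estimates follow from Young's inequality.

(ii) Apply Theorem 3.1 with $P=\nabla p$.

(iii) Suppose that $P\in W$ satisfies (3.1). Choose $q_k\in C_c^\infty(\Omega)$ with $\int_\Omega|g||P-\nabla p-\nabla q_k|\to0$. Since $g\cdot(P-\nabla p)=0$, testing (1.1) with $|q_k|$ gives
$$\int_\Omega f|q_k|\le c_2\int_\Omega|g\cdot\nabla q_k|\to0.$$
Hence $q_k\to0$ in $L^1$, and so $P=\nabla p$ a.e. on the open set $\{g\ne0\}$. This implies $\Theta\le1$, a contradiction. □

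**Remark 3.2.** Let $\Omega$, $\bar a$, and $f>0$ be smooth up to the boundary, and let $Z=L^2(\Omega)$. Take the quadratic regularizer with $a_0=\bar a+\lambda|g|^2$, $\lambda>0$. Then (3.6) holds with $w=\lambda f$ and $p=-\lambda\bar u$, and $\Theta=2\lambda\|g\|_\infty^2/c_1$. By [9, 10], ELS has the Bregman rate $O(\delta)$ for every $\lambda$. OLS has this rate for $\lambda<c_1/(2\|g\|_\infty^2)$ and fails to converge for $\lambda>c_1/(2\|g\|_\infty^2)$.

One might expect an accurate a priori estimate to ensure (3.1). A single critical point can prevent this. Consider the following condition:

- $(\mathbb D)$: $\bar u$ is $C^2$ near a critical point $x_0\in\Omega$, and its Hessian $H$ at $x_0$ is invertible and not a multiple of the identity. Moreover, $\xi$ is continuous at $x_0$, and $\xi(x_0)\ne0$.

Under $(\mathbb D)$, fix a punctured ball $U$ about $x_0$ on which $|g|$ is comparable to $|x-x_0|$.

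**Lemma 3.1.** *Assume $(\mathbb D)$. There is no field $P$ on $U$ that satisfies $g\cdot P=\xi$, has $|g||P|$ bounded, and annihilates all divergence-free fields in $C_c^\infty(U;\mathbb R^d)$.*

*Proof.* Let $x_0=0$, and suppose that such a field exists. By de Rham's theorem, $P=\nabla p$ on $U$, and $|\nabla p|\le C/|x|$. Fix a unit vector $v$. Since $\mathbb R^d\setminus\{0\}$ is connected, a subsequence of $p(sx)-p(sv)$ converges locally uniformly there as $s\downarrow0$. The gradients converge locally weak*, so the limit $q$ satisfies
$$Hx\cdot\nabla q=\xi(0),\qquad|\nabla q|\le C/|x|.$$
Hence $q(e^{tH}x)=q(x)+t\xi(0)$ for almost every $x$, and by continuity for every $x\neq0$.

Let $v_1,v_2$ be unit eigenvectors of $H$ with eigenvalues $\lambda_1\ne\lambda_2$. Then
$$q(sv_i)=q(v_i)+\xi(0)\lambda_i^{-1}\log s\quad\text{for all }s>0.$$
The gradient bound, integrated along a circular arc, shows that $q(sv_1)-q(sv_2)$ is bounded in $s$. This forces $\xi(0)=0$, a contradiction. □

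**Theorem 3.3.** *Under $(\mathbb D)$, no OLS sequence converges weakly to $\bar a$.*

*Proof.* On $U$, every $P\in W$ is an $L^1_{\rm loc}$-limit of gradients, and (3.1) bounds $|g||P|$. Lemma 3.1 therefore excludes statement (c) of Theorem 3.1. □

**Corollary 3.1.** *Let $\Omega$ be smooth, let $\bar a\in C^\infty(\overline\Omega)$, and let $R(a)=\frac12\|a-a_0\|_{L^2}^2$. Then $(\mathbb D)$ holds, and OLS fails to converge, for an open dense set of pairs $(f,a_0)\in C^\infty(\overline\Omega)^2$.*

*Proof.* The map $f\mapsto\bar u$ is a homeomorphism onto the smooth functions vanishing on $\partial\Omega$. Every such function has an interior critical point $x_0$. Adding a small localized quadratic form centered at $x_0$ makes the Hessian invertible and nonscalar. Adding a small constant to $a_0$ ensures that $a_0(x_0)\ne\bar a(x_0)$. This proves density, and openness follows from the implicit function theorem. □

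**Remark 3.3.** Let $\bar a=f=1$, and let $a_0$ be constant. On an ellipsoid other than a ball, $\bar u$ is a quadratic polynomial and $(\mathbb D)$ holds whenever $a_0\ne1$. On a ball centered at the origin, $g=-x/d$. The field $P=-d\,\xi\,x/|x|^2$ belongs to $W$, solves $g\cdot P=\xi$, and has the least possible length. Thus (3.1) reduces to $|\xi|-\xi\le c_1$, that is, $a_0\le1+c_1/2$.

## 4. The Critical Weight for Total Variation Regularization

Quadratic and total variation regularizers are often combined; see [3, 11] and [9, Remark 3.1]. Accordingly, we consider
$$\min_{a\in A}\ \tfrac12\|u(a)-z\|_{L^2}^2+\kappa R(a)+\rho\,\mathrm{TV}(a). \tag{4.1}$$
For $\rho>0$, this problem has minimizers, by the compact embedding of $\mathrm{BV}(\Omega)$ in $L^1(\Omega)$. The failure of convergence persists for these exact minimizers when $\rho$ is too small.

**Theorem 4.1.** *Assume that $\bar a,\bar u\in C^\infty(\overline\Omega)$ and that $g\ne0$ a.e. Let $a_j$ solve (4.1) with $\|z_j-\bar u\|_{L^2}\le\delta_j$ and positive parameters such that $\kappa_j\to0$, $\rho_j\to0$, and $\delta_j^2/\kappa_j\to0$.*

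(i) *If $\rho_j/\kappa_j^{3/2}\to\infty$, then $a_j\to\bar a$ in $L^2(\Omega)$.*

(ii) *If $\rho_j/\kappa_j^{3/2}\to0$ and $(\mathbb D)$ holds, then $\liminf\int_\Omega\xi(\bar a-a_j)>0$.*

*Proof.* (i) We drop the index, and put $h=a-\bar a$, $e=u(a)-\bar u$, and $K=1+\mathrm{TV}(h)$. Comparison with $\bar a$ gives
$$\|e\|_{L^2}^2\le C(\kappa+\rho),\qquad K\le C(\kappa+\rho)/\rho.$$
Hence $K\|e\|_{L^2}\to0$.

Extend $h$ by zero, and let $h_\ell$ be its mollification at scale $\ell\le1$. Since $h$ is bounded, $\|h-h_\ell\|_{L^2}^2\le C\ell K$ and $\|\nabla h_\ell\|_{L^2}^2\le CK/\ell$. Integrating by parts in the term containing $h_\ell$, we obtain
$$c_1\|\nabla e\|_{L^2}^2\le-\int_\Omega hg\cdot\nabla e\le C\sqrt{\ell K}\,\|\nabla e\|_{L^2}+C\sqrt{K/\ell}\,\|e\|_{L^2}.$$
With $\ell=\varepsilon/K$, this gives $\limsup\|\nabla e\|_{L^2}^2\le C\varepsilon$ for every $\varepsilon\in(0,1)$. Thus $e\to0$ in $V$.

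Every weak* limit $h_*$ of $h$ therefore satisfies $\nabla\cdot(h_*g)=0$. Since $g$ is smooth, the renormalization property [5] gives $\nabla\cdot(|h_*|g)=0$. Testing with $\bar u$ yields $\int_\Omega|h_*||g|^2=0$, so $a_j\rightharpoonup\bar a$.

Along indices with $\rho\ge\kappa$, the total variation is bounded, and the convergence is strong. Along the remaining indices,
$$R(a)\le R(\bar a)+\frac{\delta^2}{2\kappa}+\max\{\mathrm{TV}(\bar a)-\mathrm{TV}(a),0\}.$$
The weak lower semicontinuity of $\mathrm{TV}$ then gives $D_R(a,\bar a)\to0$.

(ii) We construct competitors $b_\ell\in A$, for small $\ell>0$, such that for some $c>0$,
$$\|u(b_\ell)-\bar u\|_{L^2}\le C\ell,\qquad\mathrm{TV}(b_\ell)\le C/\ell,\qquad R(b_\ell)\le R(\bar a)-c. \tag{4.2}$$
Comparison with $b_\ell$ for $\ell=\rho_j^{1/3}$ then gives
$$R(a_j)\le R(\bar a)-c+C(\delta_j^2+\rho_j^{2/3})/\kappa_j,$$
and (ii) follows by convexity.

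*Step 1: periodic cells.* Let $\mathcal K$ consist of the vectors $e_i$ and $e_i\pm e_m$, $i<m$, formed from the standard basis, and put $\hat k=k/|k|$. The matrices $\hat k\otimes\hat k$, $k\in\mathcal K$, span the symmetric matrices and have sum $d\,\mathrm{Id}$. Hence there are linear functionals $L_k$ with
$$S=\sum_kL_k(S)\,\hat k\otimes\hat k\quad\text{for all symmetric }S,\qquad L_k(\mathrm{Id})=1/d.$$
Let $\mathcal U$ be the open cone on which all $L_k$ are positive. For $S\in\mathcal U$ and small $\lambda$, consider the periodic coefficient
$$1+\lambda\sum_k\sqrt{2L_k(S)}\cos(2\pi k\cdot y).$$
Its homogenized matrix depends smoothly on $(\lambda,S)$. Expanding the cell problem in $\lambda$ shows that this matrix equals $\mathrm{Id}-\lambda^2(S+O(\lambda))$.

By the implicit function theorem, we can correct $S$ by $O(\lambda)$, smoothly and uniformly on compact subsets of $\mathcal U$. We obtain a smooth family $B_{\lambda,S}(y)$ with mean $1$, variance $\lambda^2\operatorname{tr}S+O(\lambda^3)$, and homogenized matrix exactly $\mathrm{Id}-\lambda^2S$.

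*Step 2: a perturbation of the flux.* For every $C_0>0$, there is a divergence-free $\tau\in C_c^\infty(U;\mathbb R^d)$ such that $\zeta=\tau/|g|$ satisfies
$$\int_U\big(\xi\zeta_\parallel+C_0|\zeta_\perp|\big)<0. \tag{4.3}$$
Otherwise, the Hahn–Banach argument following (3.5) would produce a field excluded by Lemma 3.1.

Choose $\chi\in C_c^\infty(U;[0,1])$ equal to $1$ on $\operatorname{supp}\tau$. For $\varepsilon,s>0$, define on $U$
$$\omega=C_d\sqrt{|\zeta_\perp|^2+s^2},\qquad\alpha=\bar a+\varepsilon^2(\zeta_\parallel+\chi^2\omega),\qquad S=\frac{\omega\,\mathrm{Id}-\zeta_\perp\otimes\hat g-\hat g\otimes\zeta_\perp}{\alpha}.$$
We fix $C_d$, depending only on $d$, so large that $S\in\mathcal U$. For fixed $s$ and small $\varepsilon$, the matrices $S(x)$ stay in a compact subset of $\mathcal U$. Set
$$b(x,y)=\alpha(x)B_{\varepsilon\chi(x),S(x)}(y),$$
extended by $\bar a(x)$ outside $\operatorname{supp}\chi$. This function is smooth, and it takes values in $[c_1,c_2]$ for small $\varepsilon$.

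Its homogenized matrix $M=\alpha(\mathrm{Id}-\varepsilon^2\chi^2S)$ satisfies $Mg=\bar ag+\varepsilon^2\tau$. Thus $-\nabla\cdot(Mg)=f$. Taylor's formula gives
$$\int_{[0,1]^d}\Phi(x,b(x,y))\,dy\le\Phi(x,\bar a)+\varepsilon^2\big(\xi\zeta_\parallel+C_1\chi^2\omega\big)+O(\varepsilon^3),$$
where $C_1$ depends only on $d$, $c_2$, and $\Phi$. Take $C_0=C_1C_d$ in (4.3), then fix $s$ small, and finally fix $\varepsilon$ small. The integral of the left side over $\Omega$ is then less than $R(\bar a)$.

*Step 3: the competitors.* Put $b_\ell(x)=b(x,x/\ell)$. The second bound in (4.2) is immediate, and the third follows from Step 2 by averaging.

For the first, we use the classical corrector argument [13, Chapter 1]. Let $\psi(x,y)$ be the periodic mean-zero solution of $\nabla_y\cdot(b(g+\nabla_y\psi))=0$. There is a periodic skew-symmetric matrix $\Sigma(x,y)$ with
$$b(g+\nabla_y\psi)-Mg=\nabla_y\cdot\Sigma.$$
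Both $\psi$ and $\Sigma$ can be taken smooth and equal to zero for $x\notin\operatorname{supp}\chi$. Hence $v_\ell=\bar u+\ell\psi(x,x/\ell)$ belongs to $V$, and
$$b_\ell\nabla v_\ell=Mg+\ell\,\nabla\cdot\big(\Sigma(x,x/\ell)\big)+O(\ell)$$
uniformly in $\Omega$. The middle term is divergence free by skew-symmetry. The energy estimate gives $\|u(b_\ell)-v_\ell\|_V\le C\ell$, which proves (4.2). □

## 5. Concluding Remarks

For the scalar diffusion problem with integral regularizers, the energy norm in [9, 10] cannot be replaced by a norm satisfying $(\mathbb C_1)$. With such a norm, a weighted source condition and a pointwise smallness condition are together necessary and sufficient for convergence, and for smooth data with the quadratic regularizer they generically fail.

We have not estimated the size of the limiting error, found the rate in the borderline case $\Theta=1$, or described the limit of (4.1) at the critical scale $\rho\sim\kappa^{3/2}$. An exact criterion for systems covered by the abstract framework of [9], such as linear elasticity, also remains open.

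## References

[1] G. Allaire, Shape Optimization by the Homogenization Method, Springer, New York, 2002.

[2] A. Bonito, A. Cohen, R. DeVore, G. Petrova, G. Welper, Diffusion coefficients estimation for elliptic partial differential equations, SIAM J. Math. Anal. 49 (2017) 1570–1592.

[3] G. Chavent, K. Kunisch, Regularization of linear least squares problems by total bounded variation, ESAIM Control Optim. Calc. Var. 2 (1997) 359–376.

[4] K. Deckelnick, M. Hinze, Convergence and error analysis of a numerical method for the identification of matrix parameters in elliptic PDEs, Inverse Problems 28 (2012) 115015.

[5] R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989) 511–547.

[6] H. W. Engl, K. Kunisch, A. Neubauer, Convergence rates for Tikhonov regularisation of nonlinear ill-posed problems, Inverse Problems 5 (1989) 523–540.

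[7] H. W. Engl, J. Zou, A new approach to convergence rate analysis of Tikhonov regularization for parameter identification in heat conduction, Inverse Problems 16 (2000) 1907–1923.

[8] M. S. Gockenbach, A. A. Khan, An abstract framework for elliptic inverse problems: Part 1. An output least-squares approach, Math. Mech. Solids 12 (2007) 259–276.

[9] D. N. Hào, A. A. Khan, S. Reich, Convergence rates for nonlinear inverse problems of parameter identification using Bregman distances, J. Nonlinear Var. Anal. 7 (2023) 715–726.

[10] D. N. Hào, T. N. T. Quyen, Convergence rates for Tikhonov regularization of coefficient identification problems in Laplace-type equations, Inverse Problems 26 (2010) 125014.

[11] D. N. Hào, T. N. T. Quyen, Convergence rates for total variation regularization of coefficient identification problems in elliptic equations II, J. Math. Anal. Appl. 388 (2012) 593–616.

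[12] B. Hofmann, B. Kaltenbacher, C. Pöschl, O. Scherzer, A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators, Inverse Problems 23 (2007) 987–1010.

[13] V. V. Jikov, S. M. Kozlov, O. A. Oleinik, Homogenization of Differential Operators and Integral Functionals, Springer, Berlin, 1994.

[14] B. Jin, Z. Zhou, Error analysis of finite element approximations of diffusion coefficient identification for elliptic and parabolic problems, SIAM J. Numer. Anal. 59 (2021) 119–142.

[15] I. Knowles, Parameter identification for elliptic problems, J. Comput. Appl. Math. 131 (2001) 175–194.

[16] R. V. Kohn, M. Vogelius, Relaxation of a variational method for impedance computed tomography, Comm. Pure Appl. Math. 40 (1987) 745–777.

[17] K. A. Lurie, Applied Optimal Control Theory of Distributed Systems, Plenum Press, New York, 1993.

[18] F. Murat, Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients, Ann. Mat. Pura Appl. 112 (1977) 49–68.

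[19] F. Murat, L. Tartar, Calculus of variations and homogenization, in: Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, pp. 139–173.

[20] R. Nickl, G. P. Paternain, On some information-theoretic aspects of non-linear statistical inverse problems, arXiv:2107.09488.

[21] U. Raitums, The extension of extremal problems connected with a linear elliptic equation, Soviet Math. Dokl. 19 (1978) 1342–1345.

[22] E. Resmerita, O. Scherzer, Error estimates for non-quadratic regularization and the relation to enhancement, Inverse Problems 22 (2006) 801–814.
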